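# The Exact Worth of Unlabeled Data in Safe Semi-supervised Classification

Claude

*Autonomous unpublished manuscript*

**Abstract.** The projected least squares classifier of Krijthe and Loog is safe: whatever the missing labels are, its loss on the training objects does not exceed that of the supervised classifier. We ask how many labels a method with this guarantee can save. We find the limit law of the projected estimator for bounded features, and show that no safe estimator has a smaller asymptotic loss on the training objects. Asymptotically, safe use of unlabeled data is never worth more than doubling the number of labels, and two tight clusters come arbitrarily close to this factor. For every smooth, strictly convex margin loss the best possible factor is $1$, $2$ or $\infty$, and we determine which. For least squares with $K$ classes it is $K+1$ when $K$ is odd, and $1+K/2+\sqrt{K^2/4-1}$ when $K$ is even.

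## 1. Introduction

We study linear classifiers trained on $N$ independent objects $(x_i,y_i)$ from one distribution, with $x_i\in\mathbb R^d$, when only the first $n$ labels are observed. Minimizing a surrogate loss on the labeled objects gives the supervised solution $w_{\rm sup}$. Minimizing it on all objects, with their true labels, would give the oracle solution $w_{\rm oracle}$.

For the quadratic loss, Krijthe and Loog (2016) project $w_{\rm sup}$ onto the set $\Theta$ of solutions generated by all fractional labelings of the unlabeled objects. The resulting estimator $w_{\rm semi}$ is *safe*: under every labeling, its loss on the $N$ objects is at most that of $w_{\rm sup}$. This fixes the sign of the improvement but leaves its size open. Anyone who can choose between using the projection and collecting more labels will want to know the exchange rate. How many labels can the unlabeled objects replace, and could another safe method get more out of them?

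We answer both questions for large samples. The projection retains an explicit fraction $\rho$ of the supervised excess loss on the training objects, and no safe method retains less (Theorem 1). For two classes $\rho\ge 1/2$, and this is sharp (Theorem 2). The reason is that, to first order, a safe update cannot raise the margin of any object. The supervised error is as likely to leave a margin too low as too high, so half of that error is out of reach. We also find the exact ceiling for other smooth margin losses and for any number of classes, and extend the factor of two to growing dimension.

Section 2 reviews earlier results and Section 3 describes which updates are safe. Section 4 contains the main theorems, and Section 5 applies them to related methods. Section 6 constructs the problems that show sharpness. A discussion and a conclusion follow.

## 2. Prior Work and Assumptions

Li and Zhou (2011) obtain a safe support vector machine under a low-density assumption. Loog (2016) avoids such assumptions by optimizing the worst-case difference in likelihood with the supervised solution. The projected estimator solves the same minimax problem for the quadratic loss. Its precursor, implicitly constrained least squares (ICLS), minimizes the labeled loss over $\Theta$. It is known to be safe for one feature with a known distribution and no intercept (Krijthe and Loog, 2015).

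The closest work is Krijthe and Loog (2018), whose definition of safety we use. They prove that decreasing margin losses admit no safe improvement. For losses that eventually increase, they give sufficient conditions for a strict improvement, for instance that all unlabeled objects lie outside the margin. To our knowledge, neither the size of the best safe improvement nor a sharp limit on it has been determined. Mey and Loog (2019) survey the area.

Other results concern estimators that need not be safe. Sokolovska et al. (2008) and Azriel et al. (2016) use unlabeled data to reduce the asymptotic variance in misspecified models. Ben-David et al. (2008) show, for simple classes on the line, that unlabeled data improve the worst-case sample complexity by at most a constant factor. Our factor of two holds for each distribution separately and is caused by safety alone (Section 7.2).

Limits given by a Gaussian projected on a cone are classical in constrained estimation (Chernoff, 1954; Geyer, 1994). The cone that appears for $K$ classes is the simple tree order of order-restricted inference (Robertson et al., 1988). We assume bounded features throughout, but no model for the labels.

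## 3. Safe Estimators

### 3.1 Losses

A parameter $w$ gives an object the score $w^\top x$, which lies in a Euclidean space $\mathcal A$. We treat two kinds of loss $\ell(a,y)$.

*Margin losses.* Here $y\in\{-1,1\}$, $\mathcal A=\mathbb R$ and $\ell(a,y)=\phi(ya)$. The function $\phi$ is twice continuously differentiable, with $\phi''>0$ and $\phi'(0)<0$. We write
$$\Psi(t)=\phi(-t)-\phi(t)$$
for the cost of flipping a label at margin $t$. The quadratic loss has $\phi(t)=(1-t)^2$ and $\Psi(t)=4t$.

*Quadratic loss with $K$ classes.* Here $y\in\{1,\dots,K\}$, $\mathcal A=\{a\in\mathbb R^K:\sum_k a_k=0\}$, and $w$ is a $d\times K$ matrix with rows in $\mathcal A$. The loss is $\ell(a,y)=|a-c_y|^2$, where $c_y=e_y-\mathbf 1/K$.

With an intercept, these quadratic losses are equivalent to least squares on $0/1$ class indicators. We call a loss *regular* if it is the $K$-class quadratic loss, or a margin loss with $\Psi'>0$ everywhere. The quadratic, logistic and exponential losses are regular.

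### 3.2 Safety

Let $L(w;y_{\rm u})$ be the average loss on all $N$ objects when the unlabeled ones are given the labels $y_{\rm u}$. Let $L(w)$ be its value under the true labels. The worst-case degradation of $w$ is
$$\Phi(w)=\max_{y_{\rm u}}\big[L(w;y_{\rm u})-L(w_{\rm sup};y_{\rm u})\big].$$
An estimator $\hat w$ is *safe* if $\Phi(\hat w)\le0$. It is *nearly safe* if $\Phi(\hat w)_+=o_p(n^{-1/2})$. This is a generous allowance, since the loss to be gained is only of order $1/n$.

We define $w_{\rm semi}$ as a minimizer of $\Phi$. It is safe because $\Phi(w_{\rm sup})=0$. For the quadratic loss the bracket is affine in $y_{\rm u}$, so fractional labels give the same maximum, and $w_{\rm semi}$ is the projected estimator (Krijthe and Loog, 2016, Section 5).

### 3.3 Free Updates

For each class, consider the cone of score changes that do not favor it over any other class. For the two kinds of loss these cones are, respectively,
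$$D_y=\{a:\ ya\le0\},\qquad D_y=\{a\in\mathcal A:\ a_y\le a_k\text{ for all }k\}.$$

**Lemma 1.** *For every dataset and every update $s$,*
$$\Phi(w_{\rm sup}+s)=L(w_{\rm sup}+s)-L(w_{\rm sup})+\frac1N\sum_{i>n}\pi_i(s).\tag{1}$$
*Writing $y=y_i$, $f=w_{\rm sup}^\top x_i$ and $a=s^\top x_i$, the penalties for the two kinds of loss are*
$$\pi_i(s)=\big(\Psi(yf+ya)-\Psi(yf)\big)_+,\qquad \pi_i(s)=2\max_k\,(a_y-a_k).$$
*For a regular loss, $\pi_i(s)=0$ when $a\in D_y$, and $\pi_i(s)\ge\gamma\operatorname{dist}(a,D_y)$. Here $\gamma>0$ depends only on the loss and on a bound for $|f|$ and $|a|$.*

*Proof.* The maximum defining $\Phi$ is taken separately for each unlabeled object. Put $\Delta_k=\ell(f+a,k)-\ell(f,k)$. The object contributes $\Delta_y+\max_k(\Delta_k-\Delta_y)$, which gives (1) and both formulas.

For a regular margin loss, the remaining claims follow from the mean value theorem. For $K$ classes, put $t=\max_k(a_y-a_k)$, which vanishes on $D_y$. Then $a-tc_y\in D_y$, so $\operatorname{dist}(a,D_y)\le t$. ∎

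The penalties are nonnegative and $w_{\rm semi}$ minimizes $\Phi$. Hence, for every $s$,
$$L(w_{\rm semi})\le L(w_{\rm sup}+s)+\frac1N\sum_{i>n}\pi_i(s).\tag{2}$$
Define the closed convex cone of *free updates*
$$D=\{s:\ s^\top x\in D_y\text{ almost surely}\}.$$
With probability one, all objects lie in the support of the distribution. For a regular loss, all penalties then vanish on $D$.

### 3.4 Measuring Performance

Except in Section 4.4, the distribution is fixed, $x$ is bounded, $\mathbb E\,xx^\top$ is positive definite, and $n\to\infty$ with $n/N\to p\in[0,1)$. We assume that the risk $R(w)=\mathbb E\,\ell(w^\top x,y)$ has a minimizer $w^*$.

Let $H$ be the Hessian of $R$ at $w^*$, and $\Omega$ the covariance of the gradient of the loss there. Matrix parameters are read as vectors for this purpose. Put
$$\langle u,v\rangle=\tfrac12u^\top Hv,\qquad G\sim\mathcal N(0,H^{-1}\Omega H^{-1}),\qquad V=\mathbb E\|G\|^2,$$
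where $\|\cdot\|$ is the norm of this inner product. We exclude the degenerate case $V=0$.

The asymptotic excess losses on the training objects and on new objects are
$$\mathcal E_{\rm train}(\hat w)=\lim_{M\to\infty}\liminf_n\ \mathbb E\min\{n[L(\hat w)-L(w_{\rm oracle})],M\},$$
$$\mathcal E_{\rm test}(\hat w)=\lim_{M\to\infty}\liminf_n\ \mathbb E\min\{n[R(\hat w)-R(w^*)],M\}.$$
The truncation removes the influence of events of vanishing probability, such as a singular design. Lower bounds on these quantities also hold without it.

The supervised excess risk is of order $1/n$, so dividing it by some factor amounts to multiplying $n$ by that factor. We therefore define the *worth* of unlabeled data for a given loss as
$$W=\sup\ \mathcal E_{\rm test}(w_{\rm sup})/\mathcal E_{\rm test}(\hat w).$$
The supremum is over all dimensions, distributions and safe estimators, with unlabeled data abundant ($p=0$).

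## 4. Theoretical Analysis

We first compute the best safe improvement for a given distribution. We then optimize over distributions, for two classes and for more, and finally let the dimension grow.

### 4.1 Efficiency of Safe Estimators

Let $\Gamma(g)$ be the point of smallest norm in $g+D$. This is what remains of an error $g$ after the best free update. The map $\Gamma$ is continuous and positively homogeneous. Put
$$\rho=\mathbb E\|\Gamma(G)\|^2/V.$$

**Theorem 1.** *The supervised solution has $\mathcal E_{\rm train}=(1-p)V$ and $\mathcal E_{\rm test}=V$. For a regular loss:*

*(a) every nearly safe estimator has $\mathcal E_{\rm train}\ge\rho(1-p)V$ and $\mathcal E_{\rm test}\ge\rho V$;*

*(b) $\sqrt n\,(w_{\rm semi}-w_{\rm oracle})$ converges in distribution to $\sqrt{1-p}\,\Gamma(G)$, and*
$$\mathcal E_{\rm train}(w_{\rm semi})=\rho(1-p)V,\qquad \mathcal E_{\rm test}(w_{\rm semi})=\big(p+\rho(1-p)\big)V.$$

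Thus the projection, although designed for the worst labeling, is asymptotically the best safe estimator on the training objects under their true labels. When $p=0$, it is also the best on test data.

*Proof.* We use the standard expansion of a convex M-estimator (Niemiro, 1992): the minimizer of the loss on $j$ objects equals $w^*$, minus $H^{-1}$ times their average gradient at $w^*$, plus $o_p(j^{-1/2})$. Define
$$\eta_n=\sqrt n\,(w_{\rm sup}-w_{\rm oracle}),\qquad \xi_n=\sqrt n\,(w_{\rm oracle}-w^*).$$
The leading terms of these two vectors are uncorrelated. The central limit theorem therefore gives, with $G'$ an independent copy of $G$,
$$(\eta_n,\xi_n)\Rightarrow\big(\sqrt{1-p}\,G,\ \sqrt p\,G'\big).\tag{3}$$

Let $Q_n(v)=n[L(w_{\rm oracle}+v/\sqrt n)-L(w_{\rm oracle})]$. The Hessian of $L$ converges in probability to that of $R$, uniformly near $w^*$. So $Q_n(v)$ converges in probability to $\|v\|^2$, uniformly on bounded sets. Since $Q_n$ is convex with its minimum at $0$, it is nondecreasing along rays. For every $M$, it follows that
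$$\sup_v\big|\min\{Q_n(v),M\}-\min\{\|v\|^2,M\}\big|=o_p(1).\tag{4}$$
The same holds with $n[R(w^*+v/\sqrt n)-R(w^*)]$ in place of $Q_n(v)$. This proves the claims about $w_{\rm sup}$. Moreover, $L$ has compact sublevel sets with probability tending to one. By (1), so does $\Phi$, and $w_{\rm semi}$ then exists.

(a) Let $\hat w$ be nearly safe, and put $s_n=\sqrt n\,(\hat w-w_{\rm sup})$. We claim that, for every $C$,
$$\operatorname{dist}(s_n,D)\,\mathbf 1\{\|s_n\|\le C\}=o_p(1).\tag{5}$$
Let $h_n(s)$ be the average of $\operatorname{dist}(s^\top x_i,D_{y_i})$ over the unlabeled objects. When $\|s_n\|\le C$ and $\|w_{\rm sup}-w^*\|\le1$, Lemma 1 gives
$$\gamma\,\frac{N-n}{N}\,\frac{h_n(s_n)}{\sqrt n}\le\Phi(\hat w)+L(w_{\rm sup})-L(\hat w)\le\Phi(\hat w)_++\frac{Q_n(\eta_n)}n.$$
The right side is $o_p(n^{-1/2})$, so $h_n(s_n)=o_p(1)$ on this event.

The functions $h_n$ share a Lipschitz constant. They therefore converge in probability, uniformly on the ball of radius $C$, to $h(s)=\mathbb E\operatorname{dist}(s^\top x,D_y)$. This limit is continuous and vanishes exactly on $D$. Compactness of the ball gives (5).

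Now $\sqrt n\,(\hat w-w_{\rm oracle})=\eta_n+s_n$, and
$$\|\eta_n+s_n\|\ge\|\Gamma(\eta_n)\|-\operatorname{dist}(s_n,D).$$
On the event $\|\eta_n+s_n\|^2\le M$ we have $\|s_n\|\le\sqrt M+\|\eta_n\|=O_p(1)$. Hence (5) yields
$$\min\{\|\eta_n+s_n\|^2,M\}\ge\min\{\|\Gamma(\eta_n)\|^2,M\}-o_p(1).$$
Take expectations, use (3) and (4), and let $M\to\infty$. This gives the bound on $\mathcal E_{\rm train}$. For $\mathcal E_{\rm test}$, repeat the argument with $\eta_n+\xi_n\Rightarrow G$ in place of $\eta_n$.

(b) Put $v_n=\sqrt n\,(w_{\rm semi}-w_{\rm oracle})$. Applying (2) to the free update $(\Gamma(\eta_n)-\eta_n)/\sqrt n$ gives $Q_n(v_n)\le Q_n(\Gamma(\eta_n))$. By (4), $v_n=O_p(1)$ and
$$\|v_n\|^2\le\|\Gamma(\eta_n)\|^2+o_p(1).\tag{6}$$
By (5), $v_n$ is within $o_p(1)$ of some $v_n'\in\eta_n+D$. This set is convex and $\Gamma(\eta_n)$ is its point of smallest norm, so
$$\|v_n'-\Gamma(\eta_n)\|^2\le\|v_n'\|^2-\|\Gamma(\eta_n)\|^2\le o_p(1).$$
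Thus $v_n=\Gamma(\eta_n)+o_p(1)$, and
$$\sqrt n\,(w_{\rm semi}-w^*)\Rightarrow\sqrt{1-p}\,\Gamma(G)+\sqrt p\,G'.$$
Both formulas follow, since $G'$ is centered and independent of $G$. ∎

The theorem also tells us when there is a first-order gain. We have $\Gamma(g)=g$ exactly when $\langle g,s\rangle\ge0$ for all $s\in D$. The variable $\langle G,s\rangle$ is a centered Gaussian with variance $s^\top\Omega s/4$. Therefore $\rho<1$ if and only if some $s\in D$ has $s^\top\Omega s>0$. For two classes, $-s$ must then be a linear separator, possibly with objects on its boundary. This is separation in the sense of Albert and Anderson (1984).

### 4.2 Two Classes

**Theorem 2.** *For a regular margin loss, every distribution has $\rho\ge1/2$. For any margin loss as in Section 3.1,*
$$W=\begin{cases}1&\text{if }\phi\text{ is decreasing},\\ 2&\text{if }\phi\text{ is regular and has a minimum},\\ \infty&\text{if }\phi\text{ is not regular}.\end{cases}$$

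The cases are exhaustive and disjoint. Either $\phi'<0$ everywhere, which implies regularity, or $\phi$ has a minimum. The first case is the asymptotic form of the impossibility theorem of Krijthe and Loog (2018).

The quadratic loss is in the second case. By Theorem 1(b), the projection performs on test data like the supervised classifier with $n_{\rm eff}$ labels, where
$$\frac1{n_{\rm eff}}=\frac\rho n+\frac{1-\rho}N.$$
So $n_{\rm eff}$ lies between $n$ and the harmonic mean of $n$ and $N$.

*Proof.* For both kinds of loss, $\|v\|^2=\mathbb E[\omega|v^\top x|^2]$ with a positive weight $\omega$. The weight is $\phi''(yw^{*\top}x)/2$ for margin losses and $1$ for $K$ classes. Define
$$F_y(a)=\operatorname{dist}(a,-D_y)^2+\operatorname{dist}(-a,-D_y)^2.$$
If $s\in D$, then $|(g+s)^\top x|\ge\operatorname{dist}(g^\top x,-D_y)$ almost surely. Applying this to $g$ and to $-g$ gives
$$\|\Gamma(g)\|^2+\|\Gamma(-g)\|^2\ge\mathbb E\big[\omega F_y(g^\top x)\big].\tag{7}$$
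For two classes $D_y$ is a half-line, so $F_y(a)=a^2$ and the right side equals $\|g\|^2$. Since $G$ and $-G$ have the same law, $\rho\ge1/2$.

For a regular loss, Theorem 1 gives $W=1/\inf\rho$. Suppose $\phi$ is decreasing and $s\in D$. Optimality of $w^*$ gives $\mathbb E[\phi'(yw^{*\top}x)\,ys^\top x]=0$, with a nonnegative integrand. This forces $s=0$, so $D=\{0\}$ and $\rho=1$.

If $\phi$ is regular and has a minimum, Lemma 2 in Section 6.1 gives distributions with $\rho\to1/2$. The last case is Lemma 3 in Section 6.2. ∎

### 4.3 More Classes

With more classes, the cone $D_y$ is wider than an orthant, and more than half of the error can be removed.

**Theorem 3.** *For the quadratic loss with $K\ge2$ classes, $\inf\rho=1/\kappa_K$ and $W=\kappa_K$, where*
$$\kappa_K=\begin{cases}K+1&\text{if }K\text{ is odd},\\ 1+K/2+\sqrt{K^2/4-1}&\text{if }K\text{ is even}.\end{cases}$$

The first four values are $2$, $4$, $3+\sqrt3$ and $6$.

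*Proof.* We show that
$$F_y(a)\ge\frac2{\kappa_K}|a|^2\qquad\text{for all }a\in\mathcal A,\tag{8}$$
with equality for some $a\ne0$. Then (7) gives $\rho\ge1/\kappa_K$, and Lemma 2 gives sharpness.

Put $b_k=a_k-a_y$ for $k\ne y$. Let $I$ consist of the $i$ classes with $b_k>0$, and $J$ of the other $j=K-1-i$. Let $\bar b_I,\bar b_J$ be the means of $b_k$ in these groups, and $S_I,S_J$ the sums of squared deviations from those means. These are zero for an empty group. Define $\alpha,\beta\ge0$ by
$$\alpha^2=\frac{i\,\bar b_I^2}{i+1},\qquad\beta^2=\frac{j\,\bar b_J^2}{j+1}.$$

The vector $z=\sum_{k\in I}b_k(e_k-e_y)/(i+1)$ satisfies $z^\top u\le0$ for every $u\in-D_y$. Hence
$$\operatorname{dist}(a,-D_y)^2\ge2z^\top a-|z|^2=\alpha^2+\frac{2i+1}{(i+1)^2}S_I.$$
The same argument applies to $-a$ and $J$. Since $i,j\le K-1$,
$$F_y(a)\ge\alpha^2+\beta^2+\frac{2K-1}{K^2}(S_I+S_J).\tag{9}$$

The coordinates of $a$ sum to zero, so $|a|^2=\sum b_k^2-(\sum b_k)^2/K$. Using $(i+1)(j+1)=ij+K$, this becomes
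$$|a|^2=S_I+S_J+\frac{(ij+K)(\alpha^2+\beta^2)+2\alpha\beta\sqrt{ij(ij+K)}}K.$$
The quantity $\big(ij+K+\sqrt{ij(ij+K)}\big)/K$ increases with $ij$. It is largest when $|i-j|\le1$, where it equals $\kappa_K/2$. Together with $2\alpha\beta\le\alpha^2+\beta^2$, this gives
$$|a|^2\le S_I+S_J+\frac{\kappa_K}2(\alpha^2+\beta^2).\tag{10}$$
For $K=2$ we have $S_I=S_J=0$. For $K\ge3$ we have $\kappa_K\ge K+\frac23\ge2K^2/(2K-1)$. In both cases (9) and (10) imply (8).

For equality, take $|i-j|\le1$, with $b_k$ constant in each group and $\alpha=\beta>0$. If $K=2$, take any $a\ne0$ instead. Then (10) is an equality. Replacing the coordinates of $a$ in $I\cup\{y\}$ by their average gives a point of $-D_y$ at distance $\alpha$ from $a$. Doing the same for $-a$ and $J$ gives distance $\beta$. So (9) is an equality too. ∎

### 4.4 Growing Dimension

The factor of two is not an effect of holding $d$ fixed. Take the two-class quadratic loss, and let the distribution and $d$ depend on $n$. Choose coordinates in which $\mathbb E\,xx^\top=I$, and put $r=y-w^{*\top}x$. Then $R(w)-R(w^*)=|w-w^*|^2$ and $V=\mathbb E[r^2|x|^2]$.

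**Theorem 4.** *Suppose that $|x|^2\le Bd$, $|r|\le B$ and $V\ge d/B$ for a constant $B$. Let $d\log n=o(n)$ and $N\ge2n$. There are events $\mathcal G_n$, of probability tending to one, such that every safe estimator $\hat w$ satisfies*
$$\mathbb E\big[\mathbf 1_{\mathcal G_n}|\hat w-w^*|^2\big]\ge\Big(\frac12-o(1)\Big)\frac Vn,\qquad\text{while}\qquad\mathbb E\big[\mathbf 1_{\mathcal G_n}|w_{\rm sup}-w^*|^2\big]=(1+o(1))\frac Vn.$$

*Proof.* Let $g$ and $g_{\rm e}$ be the averages of $r_ix_i$ over the labeled objects and over all objects. They are centered, with $\mathbb E|g|^2=V/n$ and $\mathbb E|g_{\rm e}|^2=V/N$.

By the matrix Chernoff inequality (Tropp, 2012), for $0<\varepsilon\le1$ the average of $j$ copies of $xx^\top$ has its spectrum in $[1-\varepsilon,1+\varepsilon]$, except with probability at most $2d\exp(-j\varepsilon^2/(3Bd))$. Take $\varepsilon^2=12Bd\log n/n$, so that $\varepsilon\to0$, and assume $\varepsilon\le1/2$. Let $\mathcal G_n$ be the event that this spectral bound holds for both the labeled and the unlabeled objects. Its complement has probability at most $4d/n^4$.

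On $\mathcal G_n$, the normal equations give $w_{\rm sup}-w^*=g+z$ with $|z|\le2\varepsilon|g|$. Since always $|g|^2\le B^3d$, the claim about $w_{\rm sup}$ follows. They also give $|w_{\rm oracle}-w^*|\le2|g_{\rm e}|$, and hence
$$L(w_{\rm sup})-L(w_{\rm oracle})\le12(|g|^2+|g_{\rm e}|^2).$$
Write $P_{\rm u}$ for the average over the unlabeled objects, and put $s=\hat w-w_{\rm sup}$. Lemma 1 and safety give
$$P_{\rm u}(ys^\top x)_+\le6(|g|^2+|g_{\rm e}|^2).$$

Fix $M$, and put $\tau=M\sqrt{d/n}$ and $q(x,y)=\min\{(-yg^\top x)_+,\tau\}$. For $v=\hat w-w^*=g+z+s$,
$$(v^\top x)^2\ge-2q\,yv^\top x-q^2\ge q^2-2|g^\top x||z^\top x|-2\tau(ys^\top x)_+.$$
Averaging over the unlabeled objects gives, on $\mathcal G_n$,
$$(1+\varepsilon)|v|^2\ge P_{\rm u}q^2-6\varepsilon|g|^2-12\tau(|g|^2+|g_{\rm e}|^2).$$
Since $q\le\tau\to0$, we obtain
$$(1+\varepsilon)\,\mathbb E[\mathbf 1_{\mathcal G_n}|v|^2]\ge\mathbb E\,q(x,y)^2-o(V/n),$$
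where $(x,y)$ is independent of $g$.

Given $(x,y)$, the variable $-\sqrt{n/d}\,yg^\top x$ is a sum of $n$ independent centered terms, each bounded by $B^2\sqrt{d/n}\to0$. Its variance $\sigma^2(x)$ is at most $B^3$, and $\mathbb E\sigma^2(x)=V/d\ge1/B$. Lindeberg's theorem applies along every sequence of points $(x,y)$, so the normal approximation to the conditional mean of $(n/d)q^2$ is uniform. With $Z$ standard normal, this yields
$$\mathbb E\,q^2\ge\frac Vn\Big(\mathbb E\min\{Z_+,MB^{-3/2}\}^2-o(1)\Big).$$
The expectation on the right tends to $1/2$ as $M\to\infty$. ∎

## 5. Relation to Other Methods

ICLS does not carry the guarantee of the projection, and Krijthe and Loog (2016) observed larger improvements for it in small samples. It nevertheless has the same ceiling.

**Proposition 1.** *For the two-class quadratic loss, $\Phi(w_{\rm icls})_+=O_p(1/n)$ and $w_{\rm icls}=w_{\rm semi}+o_p(n^{-1/2})$.*

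*Proof.* Let $A$ and $A_{\rm e}$ be the averages of $x_ix_i^\top$ over the labeled objects and over all objects. Both equal $H/2+O_p(n^{-1/2})$. Put $s=w_{\rm icls}-w_{\rm sup}$. ICLS is the projection of $w_{\rm sup}$ onto $\Theta$ in the metric $A$, so
$$s^\top A(w_{\rm icls}-\theta)\le0\qquad\text{for all }\theta\in\Theta.\tag{11}$$
Since $w_{\rm oracle}\in\Theta$, we have $s=O_p(n^{-1/2})$. Under a labeling with solution $\theta$, the loss of ICLS exceeds that of $w_{\rm sup}$ by
$$2s^\top A_{\rm e}(w_{\rm icls}-\theta)-s^\top A_{\rm e}s\le2s^\top(A_{\rm e}-A)(w_{\rm icls}-\theta).$$
The right side is $O_p(1/n)$ uniformly in $\theta$, because $\theta^\top A_{\rm e}\theta\le1$ on $\Theta$. This proves the first claim. In particular ICLS is nearly safe, so (5) holds for it.

Put $v_n=\sqrt n\,(w_{\rm icls}-w_{\rm oracle})$. Taking $\theta=w_{\rm oracle}$ in (11) gives $\|v_n\|^2\le\langle\eta_n,v_n\rangle+o_p(1)$. Let $y_i'\in[-1,1]$ be fractional labels that generate $w_{\rm icls}$. Every $u\in D$ satisfies
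$$u^\top A_{\rm e}(w_{\rm icls}-w_{\rm oracle})=\frac1N\sum_{i>n}(u^\top x_i)(y_i'-y_i)\ge0.$$
With $u=\Gamma(\eta_n)-\eta_n$, we get $\|v_n\|^2\le\langle\Gamma(\eta_n),v_n\rangle+o_p(1)$. This implies (6), and the argument following (6) gives $v_n=\Gamma(\eta_n)+o_p(1)$. ∎

With an intercept, the $K$-class quadratic loss is a sum of $K$ one-versus-rest losses. Projecting each of these problems separately is also safe, but by Theorem 2 it gains at most a factor of two. The joint projection can approach $\kappa_K$. The constraint that an object belongs to exactly one class can thus be worth a further factor of about $K/2$.

## 6. Extremal Problems

### 6.1 Tight Clusters

The ceilings are approached in the most familiar semi-supervised setting, where each class forms one tight cluster.

**Lemma 2.** *Take the $K$-class quadratic loss, or $K=2$ and a margin loss with a minimum. Choose a nonzero $g_k\in\mathcal A$ for each class. There are distributions indexed by $\delta>0$, with $K-1$ features and an intercept, for which*
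$$\limsup_{\delta\to0}\rho\le\frac{\sum_kF_k(g_k)}{2\sum_k|g_k|^2}.$$

*Proof.* For a margin loss minimized at $m>0$, put $c_k=km$ for $k=\pm1$. For either kind of loss, $\ell(\cdot,k)$ is then minimized at $c_k$, with Hessian $2\lambda I$ for a common $\lambda>0$. Let $w_0$ have rows $c_k$. Choose $u_k\in\mathbb R^K$ with zero sum and $w_0^\top u_k=g_k$, which is possible because the differences of the $c_k$ span $\mathcal A$.

Let $y$ be uniform, let $\zeta$ be an independent fair sign, and set
$$x=e_y+\delta\zeta u_y.$$
The coordinates of $x$ sum to one, so they amount to $K-1$ features and an intercept.

At $w_0$, the gradient of the loss is $2\lambda\delta\zeta\,e_yg_y^\top+o(\delta)$, whose mean is $o(\delta)$. The Hessian of the risk tends to $(2\lambda/K)I$ as $(\delta,w)\to(0,w_0)$. The risk therefore has a minimizer $w^*=w_0+o(\delta)$, and the same expansion of the gradient holds there.

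It follows that the covariance of $G/\delta$ converges to that of a matrix $G_0$ with rows $\sqrt K Z_kg_k$, where the $Z_k$ are independent standard normals. Also $\|v\|^2\to(\lambda/K)\sum_k|v_k|^2$, where $v_k$ is row $k$ of $v$. Hence $V/\delta^2\to\lambda\sum_k|g_k|^2$.

Realize all the $G/\delta$ by applying the square roots of their covariances to one standard Gaussian vector. Then $G/\delta\to G_0$ pointwise, and $\|G/\delta\|^2$ has an integrable bound. If each row $s_k$ lies in the interior of $D_k$ in $\mathcal A$, then $s\in D$ for all small $\delta$. These interiors are dense in the cones, so
$$\limsup_{\delta\to0}\|\Gamma(G/\delta)\|^2\le\lambda\sum_k\operatorname{dist}(Z_kg_k,-D_k)^2.$$
The right side has mean $\lambda\sum_kF_k(g_k)/2$. The reverse Fatou lemma completes the proof. ∎

### 6.2 Losses Without a Ceiling

If a margin loss is not regular, there is a score at which its gradient does not depend on the label. An example is $\phi(t)=e^{t-1}-t$. Unlabeled objects with that score are then, to first order, as good as labeled ones.

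**Lemma 3.** *A margin loss that is not regular has $W=\infty$.*

*Proof.* Since $\Psi'(0)>0$, there is a $t\ne0$ with $\Psi'(t)=0$. As $\Psi$ is odd, we may choose the sign of $t$ so that $\Psi''(t)\ge0$. We have $\phi'(|t|)=-\phi'(-|t|)>0$, so $\phi'(t)\ne0$ and $\phi$ has a minimizer $m>0$.

For small $\delta>0$, the equation
$$(1-\delta)\mu\phi'(\mu)+\delta t\phi'(t)=0$$
has a solution $\mu$ that tends to $m$ as $\delta\to0$. Put $b=t/\mu$, and let $y$ and $\zeta$ be independent fair signs. Set $x=y(1,0)$ with probability $1-\delta$, and $x=y(b,\zeta)$ otherwise.

Then $w^*=(\mu,0)$, and the rare objects have margin $t$. The matrices $H$ and $\Omega$ are diagonal, with
$$H_{11}\to\phi''(m),\qquad\Omega_{11}=O(\delta),\qquad H_{22}=\delta\phi''(t),\qquad\Omega_{22}=\delta\phi'(t)^2.$$
Thus $\mathbb E\,G_1^2=O(\delta)$, while $V\ge\phi'(t)^2/(2\phi''(t))$.

Fix $\delta$ and take $p=0$. Let $s$ be the update that sets the second coordinate of $w_{\rm sup}$ to zero, and put $u_n=\sqrt n\,(w_{{\rm sup},1}-\mu)\Rightarrow G_1$. This update leaves the scores of the common objects unchanged. It moves the margin of a rare object from $t+O_p(n^{-1/2})$ to $t+bu_n/\sqrt n$. Since $\Psi'(t)=0$ and $\Psi''(t)\ge0$, Taylor's formula gives, uniformly in $i$,
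$$n\pi_i(s)\le\tfrac12\Psi''(t)b^2u_n^2+o_p(1).$$
By (2), (4) and $\xi_n=o_p(1)$,
$$n[L(w_{\rm semi})-L(w_{\rm oracle})]\le\tfrac12\big(H_{11}+\Psi''(t)b^2\big)u_n^2+o_p(1).$$
When $p=0$, (3) and (4) show that $\mathcal E_{\rm test}=\mathcal E_{\rm train}$. Hence $\mathcal E_{\rm test}(w_{\rm semi})=O(\delta)$, whereas $V$ stays bounded away from zero. ∎

## 7. Discussion

Theorems 1 and 2 show that the modest large-sample gains of the projection are a consequence of its guarantee. No other safe construction does better on the training objects. A first-order gain requires linearly separable classes, and even then at least half of the supervised excess loss remains. Theorem 1(b) also confirms, for large samples, the observation of Krijthe and Loog (2016) that the gain carries over to test data.

### 7.1 Scope

The results concern linear classifiers and their surrogate loss, not the error rate. They require many more labels than features, so they do not bound the gains in experiments with $n=d+5$ or $n=2d$. When $p>0$, the smallest test excess of a safe estimator lies between $\rho V$ and $(p+\rho(1-p))V$. We have not located it within that interval.

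### 7.2 Conservatism

The tolerance $o_p(n^{-1/2})$ in Theorem 1 cannot be relaxed to $O_p(n^{-1/2})$. On the tight clusters of Lemma 2, give each unlabeled object the label of its nearest labeled neighbor and retrain. With probability tending to one, this returns $w_{\rm oracle}$. Its worst-case degradation is $O_p(n^{-1/2})$, because the loss is locally Lipschitz and $w_{\rm oracle}-w_{\rm sup}=O_p(n^{-1/2})$. Yet its $\mathcal E_{\rm test}$ is zero when $p=0$.

The unlabeled data in these problems therefore contain enough information for an unbounded gain. To gain more than a factor of two with two classes, a method must accept a possible degradation of order $n^{-1/2}$, in return for a gain of order $1/n$.

## 8. Conclusion

We determined the asymptotic efficiency of the projected estimator and showed that it is the best safe estimator on the training objects. For two-class least squares, unlabeled data used safely are worth at most a doubling of the labels, and this constant is sharp. The same analysis gives the exact worth for every smooth, strictly convex margin loss and for least squares with any number of classes. The corresponding ceiling when the number of labels is proportional to the dimension remains open.
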